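\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}

\newcommand{\rr}{\mathbb R}
\newcommand{\zz}{\mathbb Z}
\newcommand{\Sy}{\mathbb S}
\newcommand{\X}{\mathcal X}
\newcommand{\e}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{\bf Existence of Saddle Points in Markov Chain Approximations of Games
with Controlled Diffusion and the Memory It Requires}
\author{Claude}
\date{Autonomous unpublished manuscript}

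\begin{document}
\maketitle

\begin{abstract}
We determine when a zero-sum stochastic differential game with continuous
coefficients and compact control sets can be approximated by finite-state Markov
games that have pure saddle points for every continuation payoff. Both players
may control the diffusion, which may degenerate. If the chain carries a finite
auxiliary memory, and local consistency is understood up to a vanishing corrector,
then Isaacs' condition is necessary and sufficient. The values converge under
Lipschitz and barrier conditions.

We also find how much memory is needed to treat all such games in dimension
$d\ge2$ whose diffusion matrices have condition number at most $\ka$. Chains
without memory suffice if and only if $\ka\le(d+1)/(d-1)$. In the plane, $N$ memory
states suffice if and only if $\ka\le\cot^2(\pi/(2N+4))$. For fixed $d$ and
$\ka\to\infty$, the least number of states has exact order
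$\ka^{\lfloor d^2/4\rfloor/2}$, multiplied by $\log\ka$ when $d$ is odd. For fixed
$\ka>1$ and $d\to\infty$, it is $d^{(1/4+o(1))d^2}$.
\end{abstract}

\section{Introduction}

Stochastic differential games in which the players act on the noise as well as on
the drift arise in robust control and in finance under volatility uncertainty.
A standard way to compute their values is to replace the diffusion by a locally
consistent controlled Markov chain \cite{KD}. This produces a discrete Markov game.
One would like it to inherit the basic property of the original game, namely that
it does not matter who moves first. A single dynamic programming equation then
gives both the value and a pair of pure feedback controls in exact equilibrium.

Kushner \cite{K02} treated games whose drift and cost are separable in the two
controls. Song and Yin \cite{SY} reduced the question for a discrete Markov game to
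the static games in its dynamic programming equation. They obtained saddle points
for central differences with small step size when the diffusion matrix is
uncontrolled and diagonally dominant. Their data are either separable, or have a
drift that is affine in each control and a convex-concave cost. They also noted
that upwind differences may lose the saddle point.

For the differential game itself, Isaacs' condition is the only minimax hypothesis
needed \cite{FS}, and the method of \cite{BS} shows that the discrete upper and
lower values have a common limit. This gives no saddle point at a fixed step size.
The schemes available for general diffusion matrices \cite{AF,BZ,DJ,MW} depend
nonlinearly on the matrix, so Isaacs' condition need not pass to them. The scheme
of Fahim, Touzi, and Warin \cite{FTW} has affine weights, but its monotonicity
essentially requires an ellipticity ratio of at most $1+2/d$. Guo, Zhang, and Zhuo
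\cite{GZZ} relaxed this constraint for nearly diagonal matrices. Akian and Fodjo
\cite{AF} removed it at the price of giving up the affine dependence. The classical
obstructions to Markov chain approximation concern the length of the jumps
\cite{MW,Rei}, and they disappear when longer jumps are allowed.

In this paper, we show that saddle points meet an obstruction that longer jumps do
not remove, and we show how to overcome it. We call an approximation
saddle-preserving if its static games have pure saddle points for every
continuation payoff. For each $\ka>(d+1)/(d-1)$, we give a uniformly elliptic
bilinear game in $\rr^d$, with condition numbers at most $\ka$, for which no locally
consistent chain of the usual kind is saddle-preserving. We then add to the chain
a fast finite-state component, its memory, which records covariance that the players
have requested but the chain has not yet delivered. With this component, the
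transition rates can be made affine in the drift and the diffusion matrix for any
degree of anisotropy. Consequently, a game with continuous coefficients and compact
control sets has a saddle-preserving approximation exactly when it satisfies
Isaacs' condition. Finally, we determine the least number of memory states exactly
in the plane, and up to a factor depending only on $d$ in every dimension. It is
comparable to the volume of the set of matrices of condition number at most $\ka$
in the symmetric space $SL_d(\rr)/SO(d)$, as $\ka\to\infty$.

Several ideas come from elsewhere. Consistency up to a corrector is an instance of
the perturbed test function method \cite{Ev,K84}. The obstruction for chains without
memory is a real-matrix analogue of preparation contextuality in quantum theory
\cite{Sp}, and Proposition \ref{prop:sep} uses the computation behind the Bell
inequality of \cite{CHSH}. The volume estimate in Lemma \ref{lem:vol} uses the
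volume sampling distribution of \cite{DRVW}. Its special case of simplices was
studied by Savage \cite{Sav} and, for $d=3$, by Bucher-Karlsson \cite{BK}, who found
an error in Savage's argument. We do not use their results.

Section II formulates the games and their approximations. Section III constructs
the chains and proves existence of saddle points and convergence. Section IV
determines the memory required. Section V closes with further remarks.

\section{Formulation}

Throughout, $d\ge2$. Let $\Sy$ be the space of symmetric $d\times d$ matrices, of
dimension $m=d(d+1)/2$, with inner product $\ip AB=\tr AB$ and norm $|\cdot|$. Let
$\Sy_+$ be the positive semidefinite cone, and let $M^\pm\in\Sy_+$ be the positive
and negative parts of $M$. For $1<\ka<\infty$, put
\[
K_\ka=\{a\in\Sy_+:\lambda_{\max}(a)\le\ka\lambda_{\min}(a)\},
\qquad \rho=\frac{\ka-1}{\ka+1},
\]
and let $K_\infty=\Sy_+$. The minimum of $\ip Ma$ over $I\le a\le\ka I$ is
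$\tr M^+-\ka\tr M^-$. Hence the dual cone of $K_\ka$ is
\begin{equation}\label{dual}
K_\ka^*=\Big\{M\in\Sy:\ \tr M^-\le\frac{\tr M}{\ka-1}\Big\}.
\end{equation}
In particular, $|M|\le\tr M^++\tr M^-\le\rho^{-1}\tr M$ on $K_\ka^*$. For $\e\ge0$,
we use the invertible self-adjoint map $\Lambda_\e M=M+\e(\tr M)I$.

\subsection{The Differential Game}

Let $G\subset\rr^d$ be nonempty, bounded, and open, let $U=U_1\times U_2$, and let
$\beta>0$. The state satisfies $dx=b(x,u)\,dt+\sigma(x,u)\,dW$ up to its exit time
$\tau$ from $G$, where $u=(u_1,u_2)$ takes values in $U$. Player 1 minimizes and
player 2 maximizes
\[
E\Big[\int_0^\tau e^{-\beta t}k(x(t),u(t))\,dt+e^{-\beta\tau}g(x(\tau))\Big].
\]
For $r=(r_1,r_2)\in U$, write $a=\sigma\sigma^\top$,
$L^r\phi=\frac12\ip{a(x,r)}{\nabla^2\phi}+b(x,r)\cdot\nabla\phi$, and
\[
H(x,p,M;r)=\tfrac12\ip{a(x,r)}M+b(x,r)\cdot p+k(x,r).
\]
Let $H^+=\min_{r_1}\max_{r_2}H$ and $H^-=\max_{r_2}\min_{r_1}H$.
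\emph{Isaacs' condition} is the equality $H^+=H^-$ on $G\times\rr^d\times\Sy$.
We use the following assumptions.

\begin{itemize}
\item[(A1)] $U_1$ and $U_2$ are compact metric spaces, $b,\sigma,k$ are continuous on
$\overline G\times U$, and $g$ is continuous on $\rr^d$.
\item[(A2)] $b$ and $\sigma$ are Lipschitz in $x$, uniformly in $r$.
\item[(A3)] There is $\psi\in C^\infty(\rr^d)$ with $\psi=0$ on $\partial G$ and
$\beta\psi-L^r\psi\ge1$ on $\overline G\times U$.
\end{itemize}

Condition (A1) is always in force. Conditions (A2) and (A3) are used only for
convergence. The barrier condition (A3) holds, for example, if $\partial G$ is smooth
and $a$ is nondegenerate in the normal direction on $\partial G\times U$. By the upper
and lower values we mean the viscosity solutions $V^\pm\in C(\overline G)$ of
\begin{equation}\label{isaacs}
\beta V=H^\pm(x,\nabla V,\nabla^2V)\ \text{ in }G,\qquad V=g\ \text{ on }\partial G.
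\end{equation}
See \cite{FS,Kr} for the connection with values defined through strategies. We need
the following comparison principle \cite[Theorem 3.3 and Example 3.6]{CIL}.

\begin{lem}\label{lem:comp}
Assume {\rm(A1)} and {\rm(A2)}. Let $v_1$ be upper semicontinuous and $v_2$ lower
semicontinuous on $\overline G$. Suppose they are, respectively, a viscosity
subsolution and supersolution in $G$ of the same equation in \eqref{isaacs}.
If $v_1\le v_2$ on $\partial G$, then $v_1\le v_2$ on $\overline G$.
\end{lem}

\subsection{Markov Chain Approximations with Memory}

An \emph{approximation} consists of the following data for each $h\in(0,1]$. There
is a finite set $G_h\subset\rr^d$, which tends to $\overline G$ in Hausdorff distance
as $h\to0$. There is a finite set $Y_h$ of \emph{memory states}. A state $s=(x,y)$ in
$S_h=G_h\times Y_h$ is interior if $x\in G$ and absorbing otherwise. For interior $s$
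and $s'\ne s$, there are rates $q^h(s,s'|r)\ge0$, continuous in $r$. The approximation
is \emph{memoryless} if $|Y_h|=1$. Put
\[
L_h^rw(s)=\sum_{s'\ne s}q^h(s,s'|r)\,[w(s')-w(s)].
\]

To obtain a discrete Markov game, take a continuous interpolation interval
$\Delta t^h(s,r)>0$ with $\Delta t^h\sum_{s'}q^h\le1$. The chain moves to $s'$ with
probability $q^h\Delta t^h$ and otherwise stays at $s$. The stage cost $k\Delta t^h$
and the continuation payoff are discounted by $(1+\beta\Delta t^h)^{-1}$. For any
such $\Delta t^h$, the dynamic programming equations reduce to
\begin{equation}\label{dpe}
\beta V^{h,+}=\min_{r_1}\max_{r_2}\{L_h^rV^{h,+}+k\},\qquad
\beta V^{h,-}=\max_{r_2}\min_{r_1}\{L_h^rV^{h,-}+k\}
\end{equation}
at interior states, with $V^{h,\pm}=g$ at absorbing states. Each has a unique
solution by the usual contraction argument \cite{Sh}.

\begin{defn}\label{def:lc}
The approximation is \emph{locally consistent} if there are correctors
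$\Phi_y^h\in\Sy$, with $\max_y|\Phi^h_y|\to0$, such that for each
$\phi\in C^\infty(\rr^d)$ the function
\[
\phi^h(x,y)=\phi(x)+\tfrac12\ip{\Phi_y^h}{\nabla^2\phi(x)}
\]
satisfies $L_h^r\phi^h(x,y)-L^r\phi(x)\to0$ as $h\to0$, uniformly over interior states
and $r\in U$.
\end{defn}

In the classical definition \cite{KD}, there is no memory, the increments and
$\Delta t^h$ tend to zero, and the increments have mean $b\Delta t^h+o(\Delta t^h)$ and
covariance $a\Delta t^h+o(\Delta t^h)$, all uniformly. By Taylor's formula, such chains
satisfy Definition \ref{def:lc} with $\Phi^h=0$.

\begin{defn}\label{def:sp}
The approximation is \emph{saddle-preserving at $h$} if
\begin{equation}\label{sp}
\min_{r_1}\max_{r_2}\{L_h^rw(s)+k(x,r)\}=\max_{r_2}\min_{r_1}\{L_h^rw(s)+k(x,r)\}
\end{equation}
for every $w:S_h\to\rr$ and every interior $s=(x,y)$. It is \emph{saddle-preserving}
if this holds at every $h$.
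\end{defn}

The next lemma interprets this property. Its direct part is the reduction to static
games used in \cite{SY}.

\begin{lem}\label{lem:sp}
An approximation is saddle-preserving at $h$ if and only if $V^{h,+}=V^{h,-}$ for all
running costs of the form $k(x,r)+f(s)$ and all terminal costs on the absorbing
states. In that case, each of these games has a saddle point in pure stationary
feedback controls.
\end{lem}

\begin{proof}
Adding $f(s)$ does not affect \eqref{sp}. If \eqref{sp} holds, the two equations
\eqref{dpe} coincide. Let $V^h$ be their solution, and choose a saddle point $r^*(s)$ in
\eqref{sp} with $w=V^h$. Then $L_h^rV^h+k+f-\beta V^h$ is nonpositive when
$r_1=r_1^*(s)$ and nonnegative when $r_2=r_2^*(s)$. Thus the accumulated discounted
cost plus the discounted value of $V^h$ is a supermartingale under $r_1^*$ and a
submartingale under $r_2^*$, whatever the opponent does. Hence $r^*$ is a saddle point.

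Conversely, given $w$, take $w$ as the terminal cost and
$f=\beta w-\min\max\{L_h^rw+k\}$. Then $V^{h,+}=w$, and the equality $V^{h,-}=w$ gives
\eqref{sp}.
\end{proof}

\section{Existence of Saddle Points}

We look for transition rates that are affine in $(a,b)$. The drift causes no
difficulty, so we begin with the diffusion matrix.

\subsection{Stencils with Memory}

\begin{defn}\label{def:st}
Let $1<\ka<\infty$. A \emph{$\ka$-stencil} with finite memory set $Y$ consists of a
finite set $Z\subset\rr^d$, matrices $\Phi_y\in\Sy$, and weights
$M_{yz},R_{yy'}\in K_\ka^*$ such that
\begin{equation}\label{st}
a=\sum_{z\in Z}\ip{M_{yz}}a\,zz^\top+\sum_{y'\in Y}\ip{R_{yy'}}a\,(\Phi_{y'}-\Phi_y)
\qquad\text{for all }a\in\Sy,\ y\in Y.
\end{equation}
It is a \emph{lattice stencil} if $Z\subset\zz^d$. Let $n(d,\ka)$ be the least value
of $|Y|$ among all $\ka$-stencils.
\end{defn}

For $a\in K_\ka$, the coefficients in \eqref{st} are nonnegative. The first sum is the
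covariance delivered by jumps, and the second is the change in the covariance still
owed. Note that $n(d,\ka)$ is nondecreasing in $\ka$. Taking adjoints, \eqref{st} is
equivalent to
\begin{equation}\label{st*}
M=\sum_z\ip{zz^\top}M\,M_{yz}+\sum_{y'}\ip{\Phi_{y'}-\Phi_y}M\,R_{yy'}
\qquad\text{for all }M\in\Sy,\ y\in Y.
\end{equation}

\begin{exm}\label{ex:two}
Let $d=2$, $e_\pm=e_1\pm e_2$, and
$\Phi_2-\Phi_1=\left(\begin{smallmatrix}1&-1\\-1&-1\end{smallmatrix}\right)$. Then
\begin{align*}
a&=(a_{22}-a_{12})\,e_2e_2^\top+\tfrac12(a_{11}+a_{12})\,e_+e_+^\top
   +\tfrac12(a_{11}-a_{12})(\Phi_2-\Phi_1),\\
a&=(a_{11}+a_{12})\,e_1e_1^\top+\tfrac12(a_{22}-a_{12})\,e_-e_-^\top
   +\tfrac12(a_{22}+a_{12})(\Phi_1-\Phi_2).
\end{align*}
All coefficients are nonnegative when $a_{11},a_{22}\ge|a_{12}|$. This is a lattice
$(3+2\sqrt2)$-stencil with two memory states.
\end{exm}

Stencils can be described by coverings of $\Sy_+$. The \emph{cells} of a finite
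family $\{\Phi_y\}$ are the cones
\[
A_y=\{M\in\Sy_+:\ip{\Phi_y}M\le\ip{\Phi_{y'}}M\text{ for all }y'\}.
\]
They cover $\Sy_+$. Call a cone $A$ \emph{$\ka$-small} if there are finitely many
$B_j\in\Sy$ and $M_j\in K_\ka^*$ with
\begin{equation}\label{small}
M=\sum_j\ip{B_j}M\,M_j\ \text{ for all }M\in\Sy,\qquad
\ip{B_j}M\ge0\ \text{ for all }M\in A\text{ and all }j.
\end{equation}
A cone is simplicial if it is generated by a basis of $\Sy$. Every subcone of a
simplicial cone contained in $K_\ka^*$ is $\ka$-small: take $\{B_j\}$ to be the dual basis.

\begin{lem}\label{lem:cell}
The cells of a $\ka$-stencil are $\ka$-small. Conversely, if the cells of
$\Phi_1,\dots,\Phi_N$ are $\ka$-small, then $n(d,\ka)\le N$.
\end{lem}

\begin{proof}
The first claim follows from \eqref{st*}. For the second, let $Y$ be the set of $y$
whose cell contains a positive definite matrix. The minimum of $\ip{\Phi_y}M$ over $Y$
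equals the minimum over all indices for positive definite $M$, and hence on $\Sy_+$.
So we may delete the other indices without changing the remaining cells.

For $y\in Y$, the cell $A_y$ is the intersection of $\Sy_+$ with a polyhedral cone that
meets the interior of $\Sy_+$. The dual of such an intersection is the sum of the duals
\cite[Theorem 23.8]{Roc}. Thus each $B_j$ in \eqref{small} is a finite nonnegative
combination of matrices $zz^\top$ and $\Phi_{y'}-\Phi_y$ with $y'\in Y$. Substituting
these combinations in the adjoint identity $a=\sum_j\ip{M_j}aB_j$ gives \eqref{st}.
\end{proof}

\begin{lem}\label{lem:pert}
Let $1<\ka'<\ka<\infty$. There is $\eta=\eta(d,\ka,\ka')>0$ with the following property.
Take data as in Definition {\rm\ref{def:st}}, except that the right side of \eqref{st}
equals $T_ya$, where $\|T_y-\mathrm{Id}\|\le\eta$ for all $y$. Then there is a
$\ka'$-stencil with the same $Y$, $Z$, and $\Phi_y$. In particular, there is a lattice
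$\ka'$-stencil with as many memory states as any given $\ka$-stencil.
\end{lem}

\begin{proof}
The matrices of unit norm in $K_{\ka'}$ form a compact subset of the interior of $K_\ka$.
For small $\eta$, therefore, $T_y$ is invertible and $T_y^{-1}K_{\ka'}\subset K_\ka$. Apply
$(T_y^{-1})^*$ to the weights $M_{yz}$ and $R_{yy'}$. The new weights lie in $K_{\ka'}^*$ and
satisfy \eqref{st}. For the last claim, move the vectors $z$ to nearby rational vectors,
apply the first part, and absorb a common denominator in $M_{yz}$.
\end{proof}

Let $\X=\{P\in\Sy_+:\det P=1\}$, with the Riemannian distance
$\dist(P,Q)=|\log(Q^{-1/2}PQ^{-1/2})|$ and the Riemannian volume $\mu$. The maps
$P\mapsto\gamma P\gamma^\top$ with $|\det\gamma|=1$ act transitively by isometries.
We write $c_d,C_d$ for positive constants depending only on $d$.

\begin{lem}\label{lem:net}
For $1<\ka<\infty$, we have $n(d,\ka)\le C_d\,\mu(\X\cap K_{C_d\ka})<\infty$.
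\end{lem}

\begin{proof}
Let $\delta=1/(d(\ka-1))$ and $\Lambda=\Lambda_\delta$. If $\Lambda M\ge0$, then $\tr M\ge0$
and $\tr M^-\le d\delta\tr M$. Thus $\Lambda^{-1}\Sy_+\subset K_\ka^*$ by \eqref{dual}. Also,
$\Lambda\Sy_+\subset K_{1+1/\delta}\subset K_{d\ka}$.

Fix a simplicial cone $\Sigma\subset\Sy_+$ with $I$ in its interior. On $\X$, the trace has
compact sublevel sets and attains its minimum $d$ only at $I$. Hence there is
$\eta=\eta(d)>0$ such that $P\in\X$ and $\tr P\le d+\eta$ imply $P\in\Sigma$. Choose
$t=t(d)>0$ such that $\dist(P,Q)\le t$ implies $\tr(Q^{-1}P)\le d+\eta$. Let $\{P_y\}$ be a
maximal $t$-separated subset of $\X\cap K_{d\ka}$. The open balls of radius $t/2$ about these
points are disjoint, have equal volume, and lie in $K_{C_d\ka}$. So the number of points
satisfies the stated bound.

Put $\Phi_y=\Lambda(P_y^{-1})$. Let $0\ne M\in A_y$, scaled so that $P=\Lambda M\in\X$. Then
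\[
\tr(P_y^{-1}P)=\ip{\Phi_y}M=\min_{y'}\tr(P_{y'}^{-1}P)\le d+\eta,
\]
so $P_y^{-1/2}PP_y^{-1/2}\in\Sigma$. Thus $A_y$ lies in the simplicial cone
$\Lambda^{-1}(P_y^{1/2}\Sigma P_y^{1/2})\subset K_\ka^*$, and Lemma \ref{lem:cell} applies.
\end{proof}

\subsection{Saddle Points of the Approximating Games}

A lattice stencil defines a linear discrete Hessian on $h\zz^d\times Y$ by
\begin{equation}\label{hess}
\begin{split}
\nabla_h^2w(x,y)={}&\frac1{h^2}\sum_zM_{yz}\,[w(x+hz,y)+w(x-hz,y)-2w(x,y)]\\
&+\frac2{h^2}\sum_{y'}R_{yy'}\,[w(x,y')-w(x,y)].
\end{split}
\end{equation}
Take $\Phi_y^h=h^2\Phi_y$. Taylor's formula and \eqref{st*} give
\begin{equation}\label{cons}
\nabla_h^2\phi^h=\sum_z\ip{zz^\top}{\nabla^2\phi}M_{yz}
+\sum_{y'}\ip{\Phi_{y'}-\Phi_y}{\nabla^2\phi}R_{yy'}+O(h^2)=\nabla^2\phi+O(h^2).
\end{equation}
The error is at most $h^2$ times a local $C^4$ norm of $\phi$, times a constant depending
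only on the stencil.

\begin{thm}\label{thm:exist}
Assume {\rm(A1)}.
\begin{itemize}
\item[\rm(i)] The game has a locally consistent saddle-preserving approximation if and only
if Isaacs' condition holds.
\item[\rm(ii)] Suppose that Isaacs' condition holds and that $a$ takes values in $K_\ka$,
$1<\ka<\infty$. Then one can take $G_h\subset h\zz^d$, with a memory set and a set of jump
directions that depend only on $d$ and $\ka$.
\item[\rm(iii)] Under the hypotheses of {\rm(ii)}, if the jump directions may depend on $h$,
then $\sup_{1<\ka'<\ka}n(d,\ka')$ memory states suffice.
\end{itemize}
\end{thm}

\begin{proof}
For necessity, fix $(x,p,M)$ with $x\in G$, and a quadratic $\phi$ with gradient $p$ and
Hessian $M$ at $x$. Apply \eqref{sp} to $w=\phi^h$ at states $(x_h,y_h)$ with $x_h\to x$.
The limit is $H^+(x,p,M)=H^-(x,p,M)$.

For the construction, take $\e\ge0$ and a lattice $\ka_0$-stencil such that
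$a_\e=\Lambda_\e a(x,r)\in K_{\ka_0}$ for all $(x,r)$. Let $\bar b=\max|b|$. Let $G_h$ consist
of the points of $h\zz^d$ within distance $h(\sqrt d+\max_Z|z|)$ of $G$. Use the rates
\begin{equation}\label{rates}
\begin{array}{ll}
(x,y)\to(x\pm hz,y):&\ip{M_{yz}}{a_\e}/(2h^2),\\[3pt]
(x,y)\to(x,y'):&\ip{R_{yy'}}{a_\e}/h^2,\\[3pt]
(x,y)\to(x\pm he_i,y):&(\bar b\pm b_i(x,r))/(2h).
\end{array}
\end{equation}
Rates with the same destination are added, and moves from a state to itself are ignored.
All rates are nonnegative for every $h$. Let $\nabla_h$ be the central difference gradient
and $\Delta_h$ the standard discrete Laplacian in $x$. Since $\Lambda_\e$ is self-adjoint,
\begin{equation}\label{key}
L_h^rw+k(x,r)=H\big(x,\nabla_hw,\Lambda_\e\nabla_h^2w;\,r\big)+\tfrac12\bar bh\,\Delta_hw.
\end{equation}
None of $\nabla_hw$, $\nabla_h^2w$, and $\Delta_hw$ depends on $r$. Therefore Isaacs'
condition implies \eqref{sp}. Moreover, if $h\max_Z|z|\le1$, then \eqref{cons} and
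\eqref{key} give
\begin{equation}\label{err}
|L_h^r\phi^h-L^r\phi|\le C_\phi\,(\e+h+C_*h^2).
\end{equation}
Here $C_\phi$ depends only on $\phi$ and the game, and $C_*$ depends only on the stencil.

For (ii), take $\e=0$ and a lattice $\ka$-stencil, which exists by Lemmas \ref{lem:pert}
and \ref{lem:net}.

For (iii) and the sufficiency in (i), let $a$ take values in $K_\ka$, where now
$1<\ka\le\infty$. For $\e>0$, the inequality $\tr a\ge\lambda_{\max}(a)$ gives
\[
a_\e\in K_{\ka_\e},\qquad\ka_\e=\frac{1+\e}{\ka^{-1}+\e}\in(1,\ka).
\]
For each $\e\in\{1,\frac12,\frac13,\dots\}$, choose $\ka'\in(\ka_\e,\ka)$. Lemma
\ref{lem:pert} gives a lattice $\ka_\e$-stencil with $n(d,\ka')$ states. Let $\e=\e(h)$ tend
to zero so slowly that $h(C_*+\max|z|+\max|\Phi_y|)\to0$. Then $G_h\to\overline G$ and
$\Phi^h\to0$, and \eqref{err} gives local consistency.
\end{proof}

The operator \eqref{hess} can also be inserted directly into a fully nonlinear equation,
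with no Bellman or Isaacs representation and for any finite ellipticity ratio.

\begin{cor}\label{cor:mono}
For $1<\ka<\infty$, let $\nabla_h^2$ be given by a lattice $\ka$-stencil. Suppose that
$F:\Sy\to\rr$ and $\lambda>0$ satisfy
$\lambda\tr P\le F(M+P)-F(M)\le\ka\lambda\tr P$ for all $M\in\Sy$ and $P\in\Sy_+$.
Then $F(\nabla_h^2w(s))$ is nondecreasing in each difference $w(s')-w(s)$, and
$F(\nabla_h^2\phi^h)=F(\nabla^2\phi)+O(h^2)$ for smooth $\phi$.
\end{cor}

\begin{proof}
For $R\in K_\ka^*$, we have $F(M+R)-F(M)\ge\lambda(\tr R^+-\ka\tr R^-)\ge0$. Now use
\eqref{hess} and \eqref{cons}.
\end{proof}

\subsection{Convergence of the Values}

The next proof is the argument of \cite{BS}, applied with the test functions $\phi^h$.

\begin{thm}\label{thm:conv}
Assume {\rm(A1)--(A3)}. Each problem in \eqref{isaacs} has a unique viscosity solution
$V^\pm\in C(\overline G)$. For every locally consistent approximation,
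$V^{h,\pm}(x,y)-V^\pm(x)\to0$ uniformly over interior states. In particular, under Isaacs'
condition, the games of Theorem {\rm\ref{thm:exist}} have pure stationary saddle points
for every $h$, and their values converge to $V^+=V^-$.
\end{thm}

\begin{proof}
The chain \eqref{rates} is locally consistent whether or not Isaacs' condition holds, so an
approximation exists. Fix any locally consistent one, fix a sign, and drop the sign from the
notation. At an interior maximum of $V^h-w$, we have $L_h^rV^h\le L_h^rw$ for all $r$. Hence
$V^h\le w$ whenever $\beta w\ge\max_r\{L_h^rw+k\}$ at interior states and $w\ge g$ at
absorbing states. The symmetric statement also holds. Taking constant $w$ shows that $V^h$
is bounded uniformly for small $h$. For $x\in\overline G$, let $\overline V(x)$ and
$\underline V(x)$ be the upper and lower limits of $V^h(x_h,y_h)$ as $h\to0$ and $x_h\to x$,
with $y_h$ arbitrary.

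Given $\eta>0$, choose a smooth $g_\eta$ with $|g_\eta-g|\le\eta$ near $\overline G$. By (A3),
for large $C$ the function $\phi=g_\eta+2\eta+C\psi$ satisfies $\beta\phi-L^r\phi-k\ge1$ on
$\overline G\times U$. The absorbing states approach $\partial G$, where $\psi=0$. So the
preceding comparison gives $V^h\le\phi^h$ for small $h$. Letting $h\to0$ and then $\eta\to0$
gives $\overline V\le g$ on $\partial G$. Similarly, $\underline V\ge g$ there.

Next, let $\phi$ be smooth, and let $\overline V-\phi$ have a strict maximum over
$\overline G$ at $x_0\in G$. Along a sequence $h\to0$, there are maximum points
$s_h=(x_h,y_h)$ of $V^h-\phi^h$ with $x_h\to x_0$ and $V^h(s_h)\to\overline V(x_0)$. At these
points, $L_h^rV^h\le L_h^r\phi^h=L^r\phi(x_0)+o(1)$, uniformly in $r$. By \eqref{dpe},
\[
\beta\overline V(x_0)\le H^\pm(x_0,\nabla\phi(x_0),\nabla^2\phi(x_0)).
\]
Thus $\overline V$ is a subsolution, and likewise $\underline V$ is a supersolution. Lemma
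\ref{lem:comp} gives $\overline V=\underline V$. This proves existence and uniform convergence,
and the same lemma gives uniqueness. The last assertion follows from Lemma \ref{lem:sp}.
\end{proof}

\section{The Memory Required for Saddle Points}

\begin{defn}
For $1<\ka<\infty$, let $N(d,\ka)$ be the least $N$ with the following property. Every game
in $\rr^d$ that satisfies (A1) and Isaacs' condition, and whose diffusion matrices lie in
$K_\ka$, has a locally consistent saddle-preserving approximation with $|Y_h|\le N$.
\end{defn}

In this definition the chain may be tailored to the game. Its grid and jumps are arbitrary,
and its rates may be any continuous functions of the controls. We first show that this
freedom does not help.

\subsection{Saddle Points Force Linear Rates}

Let $\Gamma_\ka$ be the game in the unit ball with $b=0$, $g=0$, and
\begin{gather*}
U_1=\{u\in K_\ka:\tr u=d\},\qquad U_2=\{v\in\Sy:\tr v=0,\ |v|\le1\},\\
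\sigma(x,u,v)=u^{1/2},\qquad k(x,u,v)=\ip uv.
\end{gather*}
This game is uniformly elliptic and satisfies (A1)--(A3), with $\psi=1-|x|^2$. The function
$H$ is affine in each control, so Isaacs' condition holds by the minimax theorem.

\begin{thm}\label{thm:rigid}
For $1<\ka<\infty$,
\begin{equation}\label{Nn}
N(d,\ka)=\sup_{1<\ka'<\ka}n(d,\ka').
\end{equation}
Moreover, a locally consistent approximation of $\Gamma_\ka$ with $|Y_h|<N(d,\ka)$ fails to
be saddle-preserving at every sufficiently small $h$.
\end{thm}

\begin{proof}
Theorem \ref{thm:exist}(iii) gives the upper bound in \eqref{Nn}. Now suppose that a locally
consistent approximation of $\Gamma_\ka$ with $|Y_h|\le N$ is saddle-preserving along a
sequence $h\to0$. It suffices to prove that $n(d,\ka')\le N$ for every $\ka'\in(1,\ka)$.

Fix such an $h$, an interior state $s$, and $s'\ne s$. Write $q(u,v)=q^h(s,s'|u,v)$. Apply
\eqref{sp} to $t$ times the indicator of $s'$, where $t>0$. It shows that $tq(u,v)+\ip uv$ has
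a saddle point $(u_t,v_t)$. Since $I$ is in the relative interior of $U_1$, the only saddle
point of $\ip uv$ is $(I,0)$. By compactness, $(u_t,v_t)\to(I,0)$ as $t\downarrow0$. The
optimality of $u_t$ reads
\[
q(u,v_t)\ge q(u_t,v_t)-\ip{v_t/t}{u-u_t}\qquad\text{for all }u\in U_1.
\]
When $v_t\neq0$ and $t$ is small, we may take $u=u_t-cv_t/|v_t|$ with a fixed small $c>0$.
This shows that $v_t/t$ is bounded. Passing to a subsequence gives $p\in\Sy$ with
\[
q(u,0)\ge q(I,0)+\ip p{u-I}\qquad\text{for all }u\in U_1.
\]
The same argument for $-q$ gives $q(u,0)\le q(I,0)+\ip{p'}{u-I}$ for some $p'$. The difference
of these two affine bounds is nonnegative on $U_1$ and vanishes at the relative interior point
$I$. It therefore vanishes identically, and $q(\cdot,0)$ is affine. Since $\tr u=d$ on $U_1$, we
can write $q(u,0)=\ip{M_{ss'}}u$. Since $q\ge0$ and $U_1$ generates $K_\ka$, we have
$M_{ss'}\in K_\ka^*$.

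Apply local consistency to $\phi=x_i$ and $\phi=x_ix_j$. As $b=0$ and $G$ is bounded, we obtain,
uniformly over interior $s=(x,y)$ and $r\in U$,
\begin{equation}\label{mom}
\sum_{s'=(x',y')}q^h(s,s'|r)\big[(x'-x)(x'-x)^\top+\Phi^h_{y'}-\Phi^h_y\big]=a(x,r)+o(1).
\end{equation}
For each small $h$ in the sequence, fix one $x\in G_h\cap G$. For $s=(x,y)$, define
\[
T_ya=\sum_{s'}\ip{M_{ss'}}a\big[(x'-x)(x'-x)^\top+\Phi^h_{y'}-\Phi^h_y\big].
\]
Since $U_1$ spans $\Sy$, equation \eqref{mom} with $r=(u,0)$ gives
$\max_y\|T_y-\mathrm{Id}\|\to0$. After terms are collected, $T_ya$ has the form of the right
side of \eqref{st}. Lemma \ref{lem:pert} now gives $n(d,\ka')\le N$.
\end{proof}

Neither a continuum of controls nor a coupling between them is needed for an obstruction.
It already occurs for a separable game with two actions per player.

\begin{prop}\label{prop:sep}
Let $d=2$, $U_1=U_2=\{-1,1\}$, $b=0$, $k=0$, and
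\[
a(r)=\begin{pmatrix}1+\theta r_1&\theta r_2\\ \theta r_2&1-\theta r_1\end{pmatrix},
\qquad\frac12<\theta<\frac1{\sqrt2}.
\]
Every memoryless locally consistent approximation of this game fails to be saddle-preserving
at every sufficiently small $h$.
\end{prop}

\begin{proof}
Suppose that \eqref{sp} holds along a sequence $h\to0$. For each such $h$, fix an interior state.
Let $q_{\pm\pm}(z)$ be the rates of the jump $z$ under the four pairs of actions. If the segments
$[q_{++},q_{--}]$ and $[q_{+-},q_{-+}]$ were disjoint, a separating functional would give a $w$ for
which both diagonal entries of the static game exceed both off-diagonal entries. This contradicts
\eqref{sp}. Hence, for some $\lambda,\lambda'\in[0,1]$,
\[
\bar q:=\lambda q_{++}+(1-\lambda)q_{--}=\lambda'q_{+-}+(1-\lambda')q_{-+}.
\]
Equation \eqref{mom} holds here too. It gives $\lambda,\lambda'\to1/2$ and $\sum\bar q|z|^2\to2$.
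Put
\[
q_1=\lambda q_{++}-(1-\lambda)q_{--},\qquad q_2=\lambda'q_{+-}-(1-\lambda')q_{-+},
\]
so that $|q_1|,|q_2|\le\bar q$. With $\xi=z_1^2-z_2^2$ and $\zeta=2z_1z_2$, we have
$|\xi+\zeta|+|\xi-\zeta|\le2|z|^2$. By \eqref{mom} again,
\[
8\theta+o(1)=\sum_z\big[q_1(\xi+\zeta)+q_2(\xi-\zeta)\big]\le2\sum_z\bar q\,|z|^2=4+o(1).
\]
This contradicts $\theta>1/2$.
\end{proof}

\subsection{The Volume of a Cell}

To show that Lemma \ref{lem:net} is sharp, we need a uniform bound on the volume of a cell. The
sets in the next lemma can be unbounded in $\X$. We prove that they stay close to flat subspaces,
and that they become exponentially thin away from one point.

\begin{lem}\label{lem:vol}
Let $B_j\in\Sy$ and $z_j\in\rr^d$ be finite families such that
\begin{equation}\label{res}
P=\sum_j\ip{B_j}P\,z_jz_j^\top\qquad\text{for all }P\in\Sy.
\end{equation}
Then $A=\{P\in\X:\ip{B_j}P\ge0\text{ for all }j\}$ satisfies $\mu(A)\le C_d$.
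\end{lem}

\begin{proof}
Assume that $A$ is nonempty. All constants below depend only on $d$. For $|\det\gamma|=1$, the
hypotheses are invariant under
$(B_j,z_j,A)\mapsto(\gamma^{-\top}B_j\gamma^{-1},\gamma z_j,\gamma A\gamma^\top)$.

\smallskip\noindent\emph{Step 1: reduction to neighborhoods of flats.}
For a set $J$ of $d$ indices, put
\[
\pi_J(P)=\det(z_j:j\in J)^2\prod_{j\in J}\ip{B_j}P.
\]
By the Cauchy--Binet formula, $\sum_J\pi_J(P)=\det P$. Thus $\pi(P)$ is a probability vector for
$P\in A$. Its entries are homogeneous polynomials of degree $d$ in $P$, so these vectors span a space
of dimension $l\le m^d$. Choose $P_1,\dots,P_l\in A$ for which the absolute determinant of
$\pi(P_1),\dots,\pi(P_l)$ in that space is at least half its supremum. By Cramer's rule, each $\pi(P)$
with $P\in A$ is a combination of these vectors with coefficients in $[-2,2]$. Hence
\begin{equation}\label{dom}
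\pi_J(P)\le\nu_J:=2\sum_{i=1}^l\pi_J(P_i),\qquad\sum_J\nu_J\le2m^d.
\end{equation}

Fix $P\in A$ and let $\ell_j=z_j^\top P^{-1}z_j$. By \eqref{res}, $\sum_j\ip{B_j}P\ell_j=d$. Call $J$
good for $P$ if
\[
\det(z_j:j\in J)^2>\tfrac12d^{-d}\prod_{j\in J}\ell_j.
\]
The other sets have total $\pi(P)$-mass at most
$\frac12d^{-d}(\sum_j\ip{B_j}P\ell_j)^d=\frac12$. If $J$ is good, the matrix
\[
P^{-1/2}\Big(\sum_{j\in J}\ell_j^{-1}z_jz_j^\top\Big)P^{-1/2}
\]
has trace $d$ and determinant greater than $\frac12d^{-d}$. Its eigenvalues are therefore bounded above
and away from zero. Consequently, $P$ is within a distance $R=R(d)$ of
\[
F_J=\X\cap\Big\{\sum_{j\in J}t_jz_jz_j^\top:t_j>0\Big\}.
\]
Whenever $(z_j)_{j\in J}$ is a basis, $F_J$ is an isometric image of the set of diagonal matrices in
$\X$, and so it is isometric to $\rr^{d-1}$. Let $F_J^R$ be its closed $R$-neighborhood. We have shown
that $\sum_J\nu_J\mathbf 1_{F_J^R}\ge1/2$ on $A$, where the sum is over bases. Integrating and using
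\eqref{dom}, we get
\begin{equation}\label{flat}
\mu(A)\le4m^d\max_J\mu(A\cap F_J^R).
\end{equation}

\smallskip\noindent\emph{Step 2: $A$ cannot be thick at two distant points.}
Let $\mathcal B(Q)$ be the closed ball of radius $R+1$ about $Q\in\X$, and let
$v(Q)=\mu(A\cap\mathcal B(Q))$. For $B\ne0$ and $t>0$,
\[
\mu\{P\in\mathcal B(I):|\ip BP|\le t|B|\}\le Ct.
\]
Indeed, the segments $[P,2P]$ over this set lie in a bounded part of a slab of width $4t$, and the
Lebesgue measure of their union is comparable to the $\mu$-measure of the set. It follows that, for
each $j$, $\ip{B_j}P\ge c\,v(I)|B_j|$ on at least half of $A\cap\mathcal B(I)$. Integrating
$\tr P=\sum_j\ip{B_j}P|z_j|^2$ over $A\cap\mathcal B(I)$ now gives $v(I)\sum_j|B_j||z_j|^2\le C$.
By invariance,
\begin{equation}\label{thick}
v(Q)\sum_j|Q^{1/2}B_jQ^{1/2}|\,|Q^{-1/2}z_j|^2\le C\qquad\text{for all }Q\in\X.
\end{equation}

Let $Q=\operatorname{diag}(\lambda_1,\dots,\lambda_d)\in\X$, with $\lambda_1\ge\dots\ge\lambda_d$, and let
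$\alpha_j=(B_j)_{1d}$. Applying \eqref{thick} at $I$ and at $Q$ gives
\[
v(I)\sum_j|\alpha_j|z_{j,1}^2\le C,\qquad
v(Q)\sum_j|\alpha_j|z_{j,d}^2\le C\sqrt{\lambda_d/\lambda_1}.
\]
On the other hand, \eqref{res} with $P=e_1e_d^\top+e_de_1^\top$ gives
$1=2\sum_j\alpha_jz_{j,1}z_{j,d}$. By the Cauchy--Schwarz inequality,
$v(I)v(Q)\le C\sqrt{\lambda_d/\lambda_1}$. We also have
$\dist(I,Q)\le\sqrt d\,\log(\lambda_1/\lambda_d)$. Any pair of points can be moved by an isometry to a
pair $(I,Q)$ of this form. Therefore
\[
v(Q')v(Q)\le Ce^{-2c\dist(Q',Q)}\qquad\text{for all }Q,Q'\in\X.
\]
The function $v$ is bounded. Choose $Q_0$ with $v(Q_0)\ge\frac12\sup v$. Then
$v(Q)^2\le2v(Q_0)v(Q)$, and hence
\begin{equation}\label{decay}
v(Q)\le Ce^{-c\dist(Q_0,Q)}.
\end{equation}

\smallskip\noindent\emph{Step 3: summation.}
Take a maximal $1$-separated subset of $F_J$. The balls $\mathcal B(Q)$ about its points cover $F_J^R$.
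At most $C(1+t)^{d-1}$ of these points lie within distance $t$ of $Q_0$, because they form a separated
set of diameter at most $2t$ in $\rr^{d-1}$. Summing \eqref{decay} gives $\mu(A\cap F_J^R)\le C$.
Together with \eqref{flat}, this proves the lemma.
\end{proof}

\subsection{The Least Number of Memory States}

We use the following classical facts. Here $\vol$ is Lebesgue measure on the Euclidean space $\Sy$, and
$\omega_m$ is the volume of its unit ball.

\begin{itemize}
\item[(F1)] A nonnegative trigonometric polynomial $f$ of degree at most $N$ satisfies
$|\int_0^{2\pi}fe^{i\theta}d\theta|\le\cos(\pi/(N+2))\int_0^{2\pi}f\,d\theta$ (Fej\'er \cite{Fe}).
\item[(F2)] An irreducible Markov chain on $l$ states has a positive invariant measure whose entries
are fixed homogeneous polynomials of degree $l-1$ in the rates. This is the Markov chain tree theorem
\cite{AT}.
\item[(F3)] In polar coordinates on $\X$ \cite[Chapter I, \S5]{He},
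\[
\mu(\X\cap K_\ka)=c_d\int_{t_i\ge0,\ t_1+\dots+t_{d-1}\le\log\ka}\
\prod_{1\le i<j\le d}\sinh\frac{t_i+\dots+t_{j-1}}2\,dt.
\]
\item[(F4)] The zonotope $\mathcal Z=\sum_j[-B_j,B_j]$ has volume
$2^m\sum_{|J|=m}|\det(B_j:j\in J)|$. If this is positive, its polar satisfies the
Blaschke--Santal\'o inequality $\vol\mathcal Z\,\vol\mathcal Z^\circ\le\omega_m^2$; see \cite{Sch}.
\item[(F5)] By the multivariate gamma integral \cite[Section 2.1]{Mu}, the set
$\Omega=\{M\in\Sy_+:\tr M\le1\}$ has volume
$(2\pi)^{d(d-1)/4}\prod_{i=1}^d\Gamma(\frac{i+1}2)/m!$. By Stirling's formula,
$(\vol\Omega)^{1/m}\asymp d^{-3/2}$ and $\omega_m^{1/m}\asymp d^{-1}$, with absolute constants.
\end{itemize}

\begin{thm}\label{thm:N}
Let $d\ge2$ and $1<\ka<\infty$.
\begin{itemize}
\item[\rm(a)] $N(d,\ka)=1$ if and only if $\ka\le(d+1)/(d-1)$.
\item[\rm(b)] For each integer $N\ge1$, $N(2,\ka)\le N$ if and only if
$\ka\le\cot^2\dfrac\pi{2N+4}$.
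\item[\rm(c)] Let $\chi=0$ for even $d$ and $\chi=1$ for odd $d$. For $\ka\ge2$,
\[
c_d\,\ka^{\lfloor d^2/4\rfloor/2}(\log\ka)^\chi\le N(d,\ka)\le
C_d\,\ka^{\lfloor d^2/4\rfloor/2}(\log\ka)^\chi.
\]
\item[\rm(d)] There are absolute constants $c,C>0$ such that
\[
\Big(c\,\frac{\ka-1}{\ka+1}\sqrt d\Big)^{d(d+1)/2}\le N(d,\ka)\le
\big(C\ka\sqrt d\big)^{d(d+1)/2}.
\]
In particular, $\log N(d,\ka)\sim\frac14d^2\log d$ as $d\to\infty$ with $\ka$ fixed.
\end{itemize}
\end{thm}

\begin{proof}
By \eqref{Nn} and monotonicity, it suffices to prove each statement for $n(d,\ka)$.

\smallskip\noindent\emph{Part} (a).
With one memory state, \eqref{st} reads $a=\sum_z\ip{M_z}azz^\top$, and we may assume $|z|=1$. Taking
matrix traces gives $\sum_zM_z=I$. Taking the trace of the identity operator on $\Sy$ and using
\eqref{dual} gives
\[
\frac{d(d+1)}2=\sum_zz^\top M_zz\le\sum_z\tr M_z^+
\le\frac\ka{\ka-1}\sum_z\tr M_z=\frac{\ka d}{\ka-1}.
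\]
This is equivalent to $\ka\le(d+1)/(d-1)$.

Conversely, let $z$ be uniform on the unit sphere, and put $M_z=\frac d2((d+2)zz^\top-I)$. Then
$M_z\in K^*_{(d+1)/(d-1)}$. From
\[
E\,zz^\top=\frac Id,\qquad E\,(z^\top az)zz^\top=\frac{2a+(\tr a)I}{d(d+2)},
\]
we get $E\ip{M_z}azz^\top=a$. By Carath\'eodory's theorem, this average of operators on $\Sy$ equals a
finite convex combination of them.

\smallskip\noindent\emph{Part} (b).
The stated condition is $\rho\le\cos(\pi/(N+2))$. For $\xi=\xi_1+i\xi_2\in\mathbb C$, let
\[
P(\xi)=\begin{pmatrix}1+\xi_1&\xi_2\\ \xi_2&1-\xi_1\end{pmatrix}.
\]
In this coordinate, $K_\ka$, $\Sy_+$, and $K_\ka^*$ are the cones over the centered discs of radii
$\rho$, $1$, and $1/\rho$.

Suppose $\rho\le\cos(\pi/(N+2))$. A regular $(N+2)$-gon circumscribed about the unit disc then lies in
the disc of radius $1/\rho$. Its $N-1$ diagonals from one vertex divide it into $N$ triangles. Let
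$\ell_j$ be a nonzero linear form on $\Sy$ vanishing on the $j$th diagonal, and let $\epsilon_{yj}$ be
its sign inside triangle $y$. Define $\ip{\Phi_y}M=-\sum_j\epsilon_{yj}\ell_j(M)$. On the polygon, this
is at least $-\sum_j|\ell_j(M)|$, with equality exactly on triangle $y$. So $A_y$ lies in the cone over
that triangle. Lemma \ref{lem:cell} gives $n(2,\ka)\le N$.

Conversely, take a $\ka$-stencil with at most $N$ states. Draw an edge $y\to y'$ when $y'\ne y$ and
$R_{yy'}\ne0$, and restrict to a closed communicating class. Fix $0<\rho'<\rho$. The matrix
$a(\theta)=P(\rho'e^{i\theta})$ is interior to $K_\ka$, so the rate $\ip{R_{yy'}}{a(\theta)}$ is positive
on every edge. By (F2), these rates have a positive invariant measure $\pi_y(\theta)$ whose entries are
trigonometric polynomials of degree at most $N-1$. Multiply \eqref{st} by $\pi_y(\theta)$ and sum over
$y$. The terms containing $\Phi$ cancel. Writing $zz^\top=\frac12|z|^2P(e^{i\theta_z})$, we obtain
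\[
\Big(\sum_y\pi_y(\theta)\Big)P(\rho'e^{i\theta})=\sum_zf_z(\theta)P(e^{i\theta_z}),\qquad
f_z(\theta)=\tfrac12|z|^2\sum_y\pi_y(\theta)\ip{M_{yz}}{a(\theta)}.
\]
Each $f_z$ is nonnegative and has degree at most $N$. Comparing components gives
\[
\sum_zf_z=\sum_y\pi_y>0,\qquad\sum_zf_z\cos(\theta-\theta_z)=\rho'\sum_zf_z.
\]
Integrating and using (F1), we get $\rho'\le\cos(\pi/(N+2))$. Now let $\rho'\uparrow\rho$.

\smallskip\noindent\emph{Part} (c).
Since $n(d,\ka)$ is finite, nondecreasing, and at least $1$, it suffices to treat large $\ka$. The
integrand in (F3) is at most $\exp(\frac12\sum_ii(d-i)t_i)$. It is at least $c_d$ times this when all
$t_i\ge1$. The maximum of $i(d-i)$ is $\lfloor d^2/4\rfloor$, and it is attained at $1+\chi$ indices.
Hence
\begin{equation}\label{growth}
\mu(\X\cap K_\ka)\asymp\ka^{\lfloor d^2/4\rfloor/2}(\log\ka)^\chi\qquad\text{as }\ka\to\infty,
\end{equation}
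with constants depending on $d$. The upper bound follows from Lemma \ref{lem:net}.

For the lower bound, take a $\ka$-stencil and let $\Lambda=\Lambda_{1/(\ka-1)}$. By \eqref{dual},
$\Lambda K_\ka^*\subset\Sy_+$. Each cell $A_y$ satisfies \eqref{small}, so
\[
P=\sum_j\ip{\Lambda^{-1}B_j}P\,\Lambda M_j\qquad\text{for all }P\in\Sy,
\]
with nonnegative coefficients when $P\in\Lambda A_y$. Split each $\Lambda M_j\in\Sy_+$ into matrices
$zz^\top$. Lemma \ref{lem:vol} then gives $\mu(\X\cap\Lambda A_y)\le C_d$. The cones $\Lambda A_y$ cover
\[
\Lambda\Sy_+=\Big\{P\in\Sy:P\ge\frac{\tr P}{\ka-1+d}\,I\Big\},
\]
which contains $K_{\ka/d}$ when $\ka>d$. Thus $C_d|Y|\ge\mu(\X\cap K_{\ka/d})$, and \eqref{growth}
applies.

\smallskip\noindent\emph{Part} (d), \emph{lower bound.}
Let $A_y$ be a cell of a $\ka$-stencil. In \eqref{small}, discard the zero $M_j$ and normalize the rest so
that $\tr M_j=1$. Then $|M_j|\le1/\rho$ and $\sum_j\ip{B_j}M=\tr M$. Let
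$\mathcal Z=\sum_j[-B_j,B_j]$. The Cauchy--Binet formula, Hadamard's inequality, and (F4) give
\[
1=\sum_{|J|=m}\det(B_j:j\in J)\det(M_j:j\in J)\le(2\rho)^{-m}\vol\mathcal Z.
\]
For $M\in A_y\cap\Omega$, we have $\sum_j|\ip{B_j}M|=\tr M\le1$, so $M\in\mathcal Z^\circ$. Hence
$\vol(A_y\cap\Omega)\le\omega_m^2(2\rho)^{-m}$. The cells cover $\Omega$, so (F5) gives
$|Y|\ge(c\rho\sqrt d)^m$.

\smallskip\noindent\emph{Part} (d), \emph{upper bound.}
Let $l=m-1$, and let $t(M)\in\rr^l$ list the entries $M_{ij}$, $i\le j$, other than $M_{dd}$. Then
\[
M=(\tr M)e_de_d^\top+\sum_{\alpha=1}^lt_\alpha(M)E_\alpha,
\]
where each $E_\alpha$ is $e_ie_j^\top+e_je_i^\top$ with $i<j$, or $e_ie_i^\top-e_de_d^\top$ with $i<d$. In
both cases $\tr E_\alpha^\pm=1$. Put $\delta=1/(l(\ka-1))$ and $\Omega_1=\{M\in\Sy_+:\tr M=1\}$. Let $Y$ be
the set of $y\in\zz^l$ for which the cube $\delta y+[-\delta/2,\delta/2]^l$ meets $t(\Omega_1)$. Define
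\[
\ip{\Phi_y}M=\delta^2|y|^2\tr M-2\delta\,y\cdot t(M).
\]
On $\Omega_1$, this equals $|t(M)-\delta y|^2-|t(M)|^2$. Hence $A_y\cap\Omega_1$ consists of the
$M\in\Omega_1$ with $t(M)$ in the cube of $y$. Choose $Q$ in this set. For all $M\in\Sy$,
\[
M=\sum_{\alpha=1}^l\sum_\pm\frac1{2l}
\Big(\tr M\pm\frac{t_\alpha(M)-t_\alpha(Q)\tr M}\delta\Big)(Q\pm l\delta E_\alpha).
\]
The coefficients are nonnegative on $A_y$. Each $Q\pm l\delta E_\alpha$ has trace $1$, and its negative
part has trace at most $l\delta=1/(\ka-1)$. So these matrices lie in $K_\ka^*$, and Lemma \ref{lem:cell}
gives $n(d,\ka)\le|Y|$.

It remains to count the cubes. If $\tr M=1$ and $t(M)$ lies in the cube of $y$, then the absolute row
sums of $M-Q$ are at most $2d\delta$. Thus $M+2d\delta I\in(1+2d^2\delta)\Omega_1$. All the cubes therefore
lie in one translate of $(1+2d^2\delta)\,t(\Omega_1)$. The $l$-dimensional volume of $t(\Omega_1)$ is at
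most $m\vol\Omega$. By (F5),
\[
|Y|\le\big(l(\ka-1)+2d^2\big)^l\,m\vol\Omega\le(C\ka\sqrt d)^m.\qedhere
\]
\end{proof}

\section{Further Remarks}

Theorem \ref{thm:exist} replaces separability and convexity assumptions by Isaacs' condition, and
Theorem \ref{thm:N} gives the price of doing so. In the plane this price is modest. One memory state
covers condition numbers up to $3$, two states cover $3+2\sqrt2$, and about $\frac\pi2\sqrt\ka$ states
cover a large $\ka$. In particular, Example \ref{ex:two} is optimal. No bounded memory serves all
degenerate games.

The regime-switching models of \cite{SY} can be discretized in the same way. One adds the generator of
the uncontrolled modulating chain to \eqref{key}. This term does not involve the controls, so the
discrete games keep their saddle points whenever Isaacs' condition holds in each regime. Neither diagonal
dominance nor a restriction on $h$ is needed.

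The lower bounds concern chains that are consistent in the sense of Definition \ref{def:lc} and have
saddle points for all continuation payoffs. By Lemma \ref{lem:sp}, they provide, at each small $h$,
state-dependent costs for which the upper and lower values differ. They do not exclude equality for one
particular cost. We have also not proved a rate in Theorem \ref{thm:conv}, or that the discrete saddle
points yield nearly optimal strategies for the diffusion. For the latter, the players would have to
reconstruct the memory from what they observe.

\end{document}
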